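# Sparse Activity Makes Deep Networks Noise Stable and Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse activity is widely used to regularize neural networks, yet it places no constraint on the size of the weights or on their number. This paper determines how strongly it constrains the function that a network computes. Consider a rectifier or threshold network with $L$ hidden layers of $s$ units, of which on average $k$ per layer are active. It is shown that its noise sensitivity at noise rate $\delta$ is at most

$$400\,k\,\bigl(\delta\log(es/k)\bigr)^{1/(2L)},$$

for arbitrary weights and in every input dimension. This holds for every product distribution and for arbitrary data with Gaussian jitter. For sufficiently wide networks, the bound is sharp up to a universal constant.

As a consequence, networks of fixed depth, polynomial width and polylogarithmic mean activity can be learned agnostically in quasi-polynomial time under discrete product distributions and under the Gaussian distribution. A statistical query lower bound matches the exponent up to a logarithmic factor in the accuracy. The bound also yields exponential size lower bounds for approximating parity with low average energy. When sparse activity is instead enforced by a projection, stability can fail, and it is restored by sparse connectivity.

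## 1. Introduction

A neural network can be sparse in two ways: few of its units may respond to a given input, and each unit may receive few connections. Thom and Palm (2013) built a classifier with both properties. They found that each property lowers the test error and that the combination lowers it further, and they concluded that sparseness acts as a regularizer. Sparse activity has since been observed to emerge without being enforced in large trained networks (Li et al., 2023).

These findings raise a basic question: in what sense is the function computed by a sparsely active network simple? Counting parameters gives no answer, because different inputs activate different units and no unit need be redundant. Lipschitz estimates give no answer either, because the weights are unrestricted. Awasthi et al. (2024) obtained a learning algorithm for a single hidden layer with bounded weights that is sparse on essentially all inputs. This paper treats arbitrary depth and arbitrary weights, and it assumes sparseness only on average.

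### 1.1 Mean Activity and Noise Sensitivity

Only one property of rectifier networks is needed. Once it is known which units of the earlier layers are active, the input of each unit in the next layer is an affine function of the sample.

**Definition 1.** A *gated network* on $\mathbb R^n$ has hidden layers $1,\dots,L$ and an output layer $L+1$ with a single unit. For each unit $j$ of layer $\ell$ and each binary pattern $\alpha$ of the earlier layers, an affine function $g^\alpha_{\ell,j}\colon\mathbb R^n\to\mathbb R$ is given. The pattern $a_\ell(x)$ of layer $\ell$ is defined recursively by

$$a_{\ell,j}(x):=\mathbf 1\bigl[g^\alpha_{\ell,j}(x)>0\bigr],\qquad \alpha=\bigl(a_1(x),\dots,a_{\ell-1}(x)\bigr).$$

Write $a:=(a_1,\dots,a_L)$ for the hidden pattern, $f:=a_{L+1}$ for the classification decision, and $A:=(a,f)$.

Let $1\le k\le s$ be real numbers. The network has *type $(L,s,k)$* for a random input $x$ if it has at most $sL$ hidden units and $\mathbb E\|a(x)\|_0\le kL$. Throughout,

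$$\Lambda:=\log(es/k).$$

This covers rectifier networks, threshold circuits and rectifiers with a jump, with arbitrary biases and skip connections. The parameter $k$ is the mean number of active units per layer, which is the quantity usually measured in experiments.

**Definition 2.** Let $0<\delta\le1$. The *noise sensitivity* of a function $F$ is $\operatorname{NS}_\delta(F):=\Pr[F(x)\ne F(y)]$, where $(x,y)$ is drawn from one of the following models.

(a) *Resampling.* The coordinates of $x$ are independent, with arbitrary distributions. To obtain $y$, each coordinate is redrawn independently with probability $\delta$.

(b) *Jitter.* Here $x=z+v$ and $y=z+(1-\delta)v+\sqrt{\delta(2-\delta)}\,v'$. The vector $z$ has an arbitrary distribution, $v$ and $v'$ are standard Gaussian, and the three are independent.

An affine map in front of a gated network can be absorbed into the network. Hence (a) includes linear generative models with independent coefficients, and (b) includes jitter with any covariance. The case $z=0$ gives the usual Gaussian noise sensitivity.

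### 1.2 Contributions of this Paper

Section 2 determines the largest noise sensitivity of a wide network of type $(L,s,k)$ up to a universal constant, and derives consequences for threshold circuits. Section 3 gives a learning algorithm and a nearly matching lower bound. It also treats sparseness-enforcing projections, where sparse connectivity becomes important. Sections 4 and 5 discuss related work and conclude.

The proofs are in the appendices. Appendix A collects the prerequisites, and Appendix B proves the main bound. Appendix C constructs the networks used in both lower bounds. Appendix D analyzes the learning algorithm, and Appendix E deals with projections.

## 2. Noise Stability of Sparsely Active Networks

### 2.1 The Upper Bound

The main result bounds the probability that any unit changes its state. In particular it applies to the decision, since $\operatorname{NS}_\delta(f)\le\operatorname{NS}_\delta(A)$.

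**Theorem 3.** *Consider a gated network of type $(L,s,k)$ in either noise model. Then the following holds:*

(a) *For every $K\ge1$,*

$$\operatorname{NS}_\delta(A)\le\Pr\bigl[\|a(x)\|_0>KL\bigr]+200^L\,k\,K^{L-1}\sqrt{\delta\Lambda}.$$

(b) $\operatorname{NS}_\delta(A)\le400\,k\,(\delta\Lambda)^{1/(2L)}$.

If the total activity never exceeds $kL$, then (a) gives $(200k)^L\sqrt{\delta\Lambda}$. The dependence on $\delta$ is then the same as for a single threshold unit.

The idea of the proof is as follows. Both noise models reduce to flipping one coordinate of a Boolean cube. Fix a coordinate, and in each layer count the active units with a sign, according to whether their input increases or decreases in that coordinate. When the coordinate is raised, the vector of these counts increases in lexicographic order, and it does so strictly whenever the pattern changes. Sparse activity confines this vector to few values, so it can be encoded in a monotone potential of small range. Sparse activity also makes the entropy of the pattern small, which limits the correlation of these potentials with the input.

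Real-valued outputs are covered as well. If $F$ is the value of the output unit's affine function, clipped to $[0,1]$, then $F=\int_0^1\mathbf 1[F>\theta]\,d\theta$. Hence $\mathbb E|F(x)-F(y)|$ obeys the same bounds.

### 2.2 Sharpness

No parameter in Theorem 3(b) can be improved.

**Theorem 4.** *Let $L\ge1$, $k\ge1$, $0<\delta\le1$ and $s\ge\max\{8k,\ 5\delta^{-1/(2L)}\}$. There is a rectifier network of type $(L,s,k)$ for standard Gaussian input, in a suitable dimension, such that*

$$\operatorname{NS}_\delta(f)\ge10^{-4}\min\bigl\{1,\ k(\delta\Lambda)^{1/(2L)}\bigr\}.$$

*The same holds for resampling under the uniform distribution on a Boolean cube.*

The noise rate that a sparsely active network is guaranteed to tolerate is thus $(\Theta(k))^{-2L}/\Lambda$. Activity enters polynomially, depth exponentially, and width only logarithmically.

### 2.3 Comparison with Bounds for Threshold Circuits

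In circuit complexity, the number of active gates is called the energy of a computation (Uchizawa et al., 2006).

**Corollary 5.** *Let $x$ be uniformly distributed on the $n$-dimensional Boolean cube.*

(a) *If a gated network of type $(L,s,k)$ agrees with parity with probability at least $\frac12+\gamma$, where $\gamma>0$, then*

$$\log(es/k)\ge n\left(\frac{\gamma}{700k}\right)^{2L}.$$

(b) *Every threshold circuit of depth $L+1$ with $G$ gates satisfies $\operatorname{NS}_\delta(f)\le(200G/L)^L\sqrt\delta$.*

Uchizawa (2020) proved that a threshold circuit of depth $D$ and maximum energy $E$ needs size $2^{n/(E2^{E+D}\log^En)}$ to compute parity exactly. That bound becomes trivial once $E$ reaches $\log n/\log\log n$. At fixed depth, part (a) gives size $2^{n^{\Omega(1)}}$ for energies up to $n^{1/(2L)-\beta}$, for any fixed $\beta>0$. It requires only average energy and approximate computation. The exponent $1/(2L)$ is optimal, because $O(Ln^{1/(2L)})$ gates suffice to approximate parity (Siu et al., 1994).

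Chen et al. (2018, Section 3.1) proved a noise sensitivity bound of order $G\delta^{1/(2L)}$. They compared it with a bound that has the optimal dependence on $\delta$ but is exponential in $G$, and suggested that the advantages of both can be combined. Part (b) achieves this.

## 3. Consequences for Supervised Learning

A learner receives independent labeled samples, with no assumption on the labels. It *learns a class agnostically* to accuracy $\varepsilon$ if, with probability at least $2/3$, its error exceeds that of the best classifier in the class by at most $\varepsilon$. The type of a network always refers to the distribution of the samples.

### 3.1 Learning Algorithm

The algorithm is the polynomial regression of Kalai et al. (2008). It fits a polynomial of degree $d$ to the labels in the $L_1$ norm and then thresholds it. Inputs from a finite alphabet are first converted to indicator variables. The input distribution need not be known.

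**Theorem 6.** *Let $n\ge2$ and $0<\varepsilon\le\frac12$, and put $B:=(3200k/\varepsilon)^{2L}\Lambda$. Gated networks of type $(L,s,k)$ can be learned agnostically to accuracy $\varepsilon$ as follows:*

(a) *If the coordinates of $x$ are independent and take values in an alphabet of $q$ real numbers, the running time is $(nq)^{O(d)}$ with $d=\lceil B\log(8/\varepsilon)\rceil$.*

(b) *If $x=z+v$ as in Definition 2(b), where $z$ has any distribution on the Euclidean ball of radius $R$ about the origin, the running time is $n^{O(d)}$ with*

$$d=\Bigl\lceil\max\{B,\ 16R^2/\varepsilon^2\}\cdot\bigl(R^2/2+\log(8/\varepsilon)\bigr)\Bigr\rceil.$$

For fixed depth, the running time is quasi-polynomial when $k$, $\log s$, $1/\varepsilon$, and $\log q$ or $R$ are polylogarithmic in $n$. Without a bound on the activity, one hidden layer of width $O(n)$ already represents all parities, which need exponential resources in the statistical query model (Blum et al., 1994).

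### 3.2 Optimality of the Exponent

A statistical query algorithm accesses the data only through expectations of bounded functions, which are reported up to a tolerance.

**Theorem 7.** *There is a constant $c>0$ with the following property. Suppose that*

$$n^{-c}\le\varepsilon\le\tfrac1{480},\qquad k/\varepsilon\le s\le n^{1/3},\qquad \bigl(k/(720\varepsilon)\bigr)^L\ge\Lambda.$$

*Consider a statistical query algorithm that agnostically learns rectifier networks of type $(L,s,k)$ to accuracy $\varepsilon$ under the standard Gaussian distribution. Then it makes $2^{n^{\Omega(1)}}$ queries or uses tolerance $n^{-\Omega(d)}$, where*

$$d=\bigl(k/(300\varepsilon)\bigr)^{2L}\Lambda.$$

For fixed $L$ and in this range, the exponent of $n$ is therefore $(k/\varepsilon)^{2L}\log(es/k)$, up to a factor $O(\log(1/\varepsilon))$.

### 3.3 Projections and Sparse Connectivity

In a gated network, each unit is compared with its own threshold. Thom and Palm (2013) instead let the units compete, by projecting the vector of their inputs onto a set $M$ of sparse vectors. They use an $L_0$ constraint, or a set

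$$S^{(\lambda_1,\lambda_2)}:=\{h:\|h\|_1=\lambda_1,\ \|h\|_2=\lambda_2\}$$

on which Hoyer's sparseness measure is constant.

For a nonempty closed set $M\subseteq\mathbb R^s$, let $h(x)$ be the point of $M$ nearest to $u(x):=W^Tx+\theta$. Ties are resolved by taking the lexicographically smallest point.

**Theorem 8.**

(a) *Let $s=n+3$, and let $M$ be $\{h:\|h\|_0\le1\}$ or $S^{(6,\sqrt{18})}$. There are $W$ and $\theta$ such that $\|h(x)\|_0\le3$ on $\{0,1\}^n$ and a linear threshold function of $h(x)$ equals the parity of $x$.*

(b) *Let $M$ be any nonempty closed set. Suppose that $\mathbb E\|h(x)\|_0\le k$ and that every column of $W$ has at most $r$ nonzero entries. In the resampling model, every classifier $f$ that depends on $x$ only through $h(x)$ satisfies*

$$\operatorname{NS}_\delta(f)\le2kr\delta.$$

*In the setting of Theorem 6(a), these classifiers can be learned agnostically in time $(nq)^{O(kr\varepsilon^{-1}\log(1/\varepsilon))}$.*

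So for projections, sparse activity alone does not imply the bound of Theorem 3. Together with sparse connectivity, it gives a bound that depends neither on the width nor on the subsequent layers.

## 4. Related Work

### 4.1 Sparsely Active Networks

The closest learning result is that of Awasthi et al. (2024). They study one hidden rectifier layer under the uniform distribution on the cube. At most $k$ units may be active on all inputs, or on all but an inverse-polynomial fraction of them. They bound the noise sensitivity of the real-valued output and learn it under the squared loss with degree $O((k^8w^4\log^4(ns)+k^6b^4\log s)/\varepsilon^2)$, where $w$ and $b$ bound the weights and biases. The route from sparse activity through noise sensitivity to learning is theirs.

Muthukumar and Sulam (2023) and Li et al. (2026) prove norm-based generalization bounds for sparsely active networks. These concern the number of samples rather than running time. Chen et al. (2021) learn deep rectifier networks under Gaussian input, in time that is at least exponential in the total number of units.

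Besides the results discussed in Section 2.3, exponential lower bounds for threshold circuits of small maximum energy were obtained by Uchizawa and Takimoto (2008) and Uchizawa and Abe (2023). They rest on communication complexity, for which parity is easy.

### 4.2 Noise Sensitivity and Polynomial Regression

Peres (2004) proved the bound $O(\sqrt\delta)$ for one halfspace, and Lemma 11 adapts his random partition of the coordinates. Kane (2014) proved $O(\sqrt{\delta\log s})$ for intersections of $s$ halfspaces. Qin et al. (2026) obtained $O(k\sqrt{\delta\log(s/k)})$ for the function that tests whether at least $k$ of $s$ halfspaces are satisfied. These results concern one layer of halfspaces.

Lemma 10 is a standard inequality. Versions of it are used to bound sensitivity by O'Donnell and Servedio (2007), Kane (2014) and Awasthi et al. (2024). The new ingredient here is the lexicographic potential of Lemmas 12 and 13, which makes this inequality applicable to arbitrary depth. The composition of zigzag functions in Appendix C follows Montúfar et al. (2014) and Telgarsky (2016). Theorem 8(b) adapts the classical sensitivity argument for disjunctive normal forms of small width (see Boppana, 1997).

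Learning through low-degree approximation goes back to Linial et al. (1993), and its connection with noise sensitivity to Klivans et al. (2004). Blais et al. (2010) extended it to general product distributions. Appendix D truncates the noise operator, as do Feldman et al. (2017) and Pesenti et al. (2026). Gaussian perturbations of general data were used for agnostic learning, in a different model, by Chandrasekaran et al. (2024).

## 5. Conclusions

Sparse activity is a regularizer in a precise sense. A bound on the mean number of active units forces a deep rectifier or threshold network to be noise stable, whatever its weights. The strength of this effect was determined up to a universal constant, and the resulting complexity of agnostic learning was determined up to a logarithmic factor in the exponent for statistical query algorithms. For sparseness-enforcing projections, stability was shown to follow from the combination of sparse activity and sparse connectivity.

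These are worst-case statements with large constants, and they do not predict the error rates of a particular experiment. Theorem 4 shows that a milder dependence on depth requires assumptions beyond the mean activity.

## Appendix A. Notation and Prerequisites

Logarithms are natural, $\|\cdot\|_0$ counts nonzero entries, $\operatorname{sgn}0=0$, and $H$ denotes Shannon entropy.

Consider the resampling model, or the jitter model with $z=0$, and let $T_\delta f(x):=\mathbb E[f(y)\mid x]$. Every square-integrable $f$ has an orthogonal decomposition $f=\sum_{j\ge0}f_j$ with $T_\delta f=\sum_j(1-\delta)^jf_j$ (O'Donnell, 2014, Chapters 8 and 11). For resampling, $f_j$ is a sum of functions of at most $j$ coordinates. For Gaussian input, it is a polynomial of degree at most $j$. If $f$ takes values in $\{0,1\}$, then

$$\operatorname{NS}_\delta(f)=\mathbb E|f-T_\delta f|=2\sum_j\bigl(1-(1-\delta)^j\bigr)\mathbb Ef_j^2. \tag{1}$$

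In particular, this quantity is non-decreasing in $\delta$.

Three published results are used. None of them is needed for Theorems 3 and 4.

**Proposition 9.**

(a) *(Kalai et al., 2008; for this $L_1$ form see also Diakonikolas et al., 2021, Section 1.1.) Suppose that for each $f$ in a class of $\{0,1\}$-valued functions on $\mathbb R^n$ there is a polynomial $p$ of degree at most $d$ with $\mathbb E|f-p|\le\varepsilon/2$. Then polynomial regression learns the class agnostically to accuracy $\varepsilon$ in time polynomial in $n^d$ and $1/\varepsilon$.*

(b) *(Freud's inequality; see Eskenazis and Ivanisvili, 2020, Theorem 1.) There is a constant $C_F$ such that $\mathbb E|p'(v)|\le C_F\sqrt d\,\mathbb E|p(v)|$ for every univariate polynomial $p$ of degree at most $d$, where $v$ is standard Gaussian.*

(c) *(Diakonikolas et al., 2021, Theorem 1.4.) Let $t\le n^{1/3}$ and $\varepsilon\ge n^{-c}$, for a sufficiently small constant $c>0$. Let $F\colon\mathbb R^t\to\{\pm1\}$, and let $d$ be the least degree of a polynomial $p$ with $\mathbb E|F-p|<2\varepsilon$ under the standard Gaussian distribution. Suppose that a class contains $x\mapsto F(Px)$ for all $P\in\mathbb R^{t\times n}$ with orthonormal rows. Then a statistical query algorithm that learns it agnostically to accuracy $\varepsilon$ under the standard Gaussian distribution needs $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\Omega(d)}$.*

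The next statement says that a variable of small entropy cannot predict many independent signs.

**Lemma 10.** *Let $\xi$ be uniform on $\{\pm1\}^m$. Then:*

(a) *If $E$ is an event of probability $p>0$ and $c\in[-1,1]^m$, then $\mathbb E[\mathbf 1_E\langle c,\xi\rangle]\le p\sqrt{2m\log(1/p)}$.*

(b) *If $c(\xi)\in[-1,1]^m$ depends on $\xi$ only through a variable $A(\xi)$, then $\mathbb E\langle c(\xi),\xi\rangle\le\sqrt{2mH(A)}$.*

**Proof.** (a) For $\lambda>0$, Jensen's inequality gives

$$\exp\bigl(\lambda\,\mathbb E[\langle c,\xi\rangle\mid E]\bigr)\le p^{-1}\,\mathbb Ee^{\lambda\langle c,\xi\rangle}\le p^{-1}e^{\lambda^2m/2}.$$

Take logarithms, divide by $\lambda$ and minimize over $\lambda$.

(b) Sum (a) over the level sets of $A$ and use the concavity of the square root. ∎

## Appendix B. Proof of the Upper Bound

### B.1 Reduction to the Boolean Cube

Let $\xi$ be uniform on $\{\pm1\}^m$, and let $I$ be uniform on $\{1,\dots,m\}$ and independent of $\xi$. Write $\xi^{\oplus i}$ for $\xi$ with coordinate $i$ negated.

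**Lemma 11.** *Let $m:=\lfloor1/\delta\rfloor$. In both noise models there is a random affine map $Q\colon\mathbb R^m\to\mathbb R^n$, independent of $(\xi,I)$, such that $(Q(\xi),Q(\xi^{\oplus I}))$ has the distribution of $(x,y)$.*

**Proof.** For resampling, draw independent copies $x^+$ and $x^-$ of $x$. Give each coordinate an independent label, equal to each $i\in\{1,\dots,m\}$ with probability $\delta$ and to $0$ otherwise. Let coordinate $j$ of $Q(\xi)$ be $x_j^{\xi_i}$ if its label is $i\ge1$, and $x_j^+$ if its label is $0$. Given $\xi$ and the labels, $Q(\xi)$ is distributed as $x$, and the unused values form an independent copy. Negating $\xi_I$ therefore redraws the coordinates with label $I$. Each coordinate has this label independently with probability $\delta$.

For jitter, let $v_0$ and $v_1^\pm,\dots,v_m^\pm$ be independent Gaussian vectors with independent centered coordinates. The variance is $1-m\delta$ for $v_0$ and $\delta$ for the others. Put $Q(\xi):=z+v_0+\sum_iv_i^{\xi_i}$. The Gaussian parts of $Q(\xi)$ and $Q(\xi^{\oplus I})$ are standard and jointly Gaussian, with coordinatewise correlation $1-\delta$.

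In both cases $Q$ is a sum of functions of single signs, so it extends to an affine map. ∎

The composition of a gated network with $Q$ is a gated network on $\mathbb R^m$ with the same units. The next two lemmas concern such a network.

### B.2 Signed Activity Counts

For $i\in\{1,\dots,m\}$ and $\ell\in\{1,\dots,L+1\}$, define

$$D_{\ell,i}(\xi):=\sum_ja_{\ell,j}(\xi)\operatorname{sgn}\bigl(\partial_ig^\alpha_{\ell,j}\bigr),\qquad\alpha=\bigl(a_1(\xi),\dots,a_{\ell-1}(\xi)\bigr).$$

The slope of an affine function is constant. Hence the integer $D_{\ell,i}(\xi)$ is determined by $a_1(\xi),\dots,a_\ell(\xi)$. Moreover, $|D_{\ell,i}(\xi)|\le\|a_\ell(\xi)\|_0$.

**Lemma 12.** *Let $\xi^-$ and $\xi^+$ differ only in coordinate $i$, where $\xi_i^\pm=\pm1$. Suppose that $A(\xi^-)\ne A(\xi^+)$, and let $\ell$ be the first layer in which the patterns differ. Then:*

(a) $D_{\ell',i}(\xi^+)=D_{\ell',i}(\xi^-)$ *for all $\ell'<\ell$.*

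(b) $D_{\ell,i}(\xi^+)\ge D_{\ell,i}(\xi^-)+1$.

**Proof.** (a) These counts are determined by patterns on which the two points agree.

(b) Both points use the same affine functions in layer $\ell$. Pass from $\xi^-$ to $\xi^+$. A unit that switches on has positive slope in direction $i$, so a term $+1$ is added to the sum. A unit that switches off has negative slope, so a term $-1$ is removed. All other terms are unchanged. The sum therefore increases by the number of switching units, which is at least one. ∎

### B.3 A Monotone Potential

Define $\psi(\kappa):=\kappa\log(esL/\kappa)$, with $\psi(0):=0$. This function is increasing and concave on $[0,sL]$, and $\psi(kL)=kL\Lambda$.

**Lemma 13.** *Consider a gated network on $\{\pm1\}^m$ with $L$ hidden layers and at most $sL$ hidden units. Let $\kappa:=\mathbb E\|a(\xi)\|_0$ and $K\ge1$. Then*

$$\Pr\bigl[A(\xi)\ne A(\xi^{\oplus I}),\ \|a(\xi)\|_0\le KL\bigr]\le\frac{4(3e)^LK^{L-1}}{\sqrt m}\left(\sqrt{8\kappa\psi(\kappa)}+\sqrt{\frac{\psi(\kappa)+1}2}\right).$$

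**Proof.** *Step 1: the values of the counts.* Let $Z_i:=(D_{2,i},\dots,D_{L+1,i})\in\mathbb Z^L$ and

$$\Gamma:=\bigl\{w\in\mathbb Z^L:\ |w_1|+\dots+|w_{L-1}|\le KL,\ |w_L|\le1\bigr\},\qquad N:=|\Gamma|.$$

If $\|a(\xi)\|_0\le KL$, then $Z_i(\xi)\in\Gamma$. Every $w\in\Gamma$ satisfies $e^L\prod_{\ell<L}e^{-|w_\ell|/K}\ge1$. Since $\sum_{j\in\mathbb Z}e^{-|j|/K}\le1+2K\le3K$, it follows that

$$N\le3e^L(3K)^{L-1}=(3e)^LK^{L-1}. \tag{2}$$

*Step 2: the potential.* Let $\prec$ be the strict lexicographic order on $\mathbb Z^L$, and define

$$\varphi(w):=\frac{|\{w'\in\Gamma:w'\prec w\}|-|\{w'\in\Gamma:w\prec w'\}|}{2N}\in\bigl[-\tfrac12,\tfrac12\bigr].$$

This function is non-decreasing. If $w\prec w'$ and at least one of the two lies in $\Gamma$, then $\varphi(w')-\varphi(w)\ge1/(2N)$. Put

$$\Phi_i:=2D_{1,i}+\varphi(Z_i).$$

Consider an edge $\xi^-,\xi^+$ of the cube in direction $i$. There are three cases.

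- If $A(\xi^-)=A(\xi^+)$, then $\Phi_i$ has the same value at both ends.
- If the patterns differ in the first layer, then Lemma 12 gives $\Phi_i(\xi^+)-\Phi_i(\xi^-)\ge2-1=1$.
- If they first differ in a later layer, then Lemma 12 shows that $D_{1,i}$ is unchanged and $Z_i(\xi^-)\prec Z_i(\xi^+)$. So $\Phi_i$ does not decrease, and it increases by at least $1/(2N)$ if either end has activity at most $KL$.

The mean increment of $\Phi_i$ over the edges in direction $i$ equals $2\,\mathbb E[\xi_i\Phi_i(\xi)]$. Therefore

$$\Pr\bigl[A(\xi)\ne A(\xi^{\oplus i}),\ \|a(\xi)\|_0\le KL\bigr]\le4N\,\mathbb E[\xi_i\Phi_i(\xi)]. \tag{3}$$

*Step 3: correlation with the input.* Let $p_j$ be the probability that hidden unit $j$ is active, so that $\sum_jp_j=\kappa$. There are at most $sL$ terms, and concavity gives

$$\sum_jp_j\log(e/p_j)\le\psi(\kappa).$$

A bit with mean $p$ has entropy at most $p\log(e/p)$. By subadditivity, $H(A)\le\psi(\kappa)+1$.

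The signs of the slopes in the first layer do not depend on $\xi$. Apply Lemma 10(a) to each unit of that layer, and then the Cauchy–Schwarz inequality, to obtain

$$\sum_i\mathbb E[\xi_iD_{1,i}]\le\sum_{j\text{ in layer }1}p_j\sqrt{2m\log(1/p_j)}\le\sqrt{2m\kappa\psi(\kappa)}.$$

The vector $(2\varphi(Z_i))_{i\le m}$ lies in $[-1,1]^m$ and is determined by $A$. Lemma 10(b) yields

$$\sum_i\mathbb E[\xi_i\varphi(Z_i)]\le\sqrt{m(\psi(\kappa)+1)/2}.$$

The claim follows by averaging (3) over $i$ and inserting these two estimates and (2). ∎

### B.4 Proof of Theorem 3 and Corollary 5

**Proof of Theorem 3.** (a) Condition on the map $Q$ of Lemma 11 and apply Lemma 13. The conditional mean activity $\kappa$ is now random, and $\mathbb E\kappa\le kL$. Hence $\mathbb E\psi(\kappa)\le kL\Lambda$. By the Cauchy–Schwarz inequality, and because $kL\ge1$ and $\Lambda\ge1$, the expectation of the bracket in Lemma 13 is at most

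$$\sqrt8\,kL\sqrt\Lambda+\sqrt{kL\Lambda}\le4kL\sqrt\Lambda.$$

Since $1/m\le2\delta$,

$$\Pr\bigl[A(x)\ne A(y),\ \|a(x)\|_0\le KL\bigr]\le16\sqrt2\,L(3e)^L\,kK^{L-1}\sqrt{\delta\Lambda}.$$

Finally, $16\sqrt2\,L(3e)^L\le(48\sqrt2\,e)^L\le200^L$.

(b) Let $\vartheta:=(\delta\Lambda)^{1/(2L)}$. If $200\vartheta>1$, the claim is trivial. Otherwise apply (a) with $K:=1/(200\vartheta)$. By Markov's inequality the first term is at most $k/K=200k\vartheta$. The second term equals $200k\vartheta$. ∎

**Proof of Corollary 5.** (a) Let $F:=2f-1$, and let $\chi$ be parity with values $\pm1$, so that $\mathbb E[F\chi]\ge2\gamma$. For $\delta=1/n$, equation (1) gives

$$2\operatorname{NS}_\delta(f)=\mathbb E|F-T_\delta F|\ge\mathbb E[(F-T_\delta F)\chi]=\bigl(1-(1-1/n)^n\bigr)\mathbb E[F\chi].$$

So $0.63\gamma\le400k(\Lambda/n)^{1/(2L)}$ by Theorem 3(b), and the claim follows.

(b) Apply Theorem 3(a) with $s=k=K=G/L\ge1$. Then $\Lambda=1$ and the first term vanishes. ∎

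## Appendix C. Extremal Networks

The networks constructed here are silent on most inputs. On a set of probability about $\eta$ they use about $k/\eta$ units per layer, and on that set they oscillate rapidly.

**Lemma 14.** *Let $k\ge1$, $0<\eta\le\frac18$ and $s\ge k/\eta$, and put $d_*:=\Lambda\,(k/(5\eta))^{2L}$. There are $t\le s$ and a rectifier network on $\mathbb R^t$ such that, for standard Gaussian input:*

(a) *The network has type $(L,s,k)$, and $\mathbb Ef\le\eta$.*

(b) $\operatorname{NS}_\delta(f)\ge\eta/1000$ *whenever $1/d_*\le\delta\le1$.*

(c) *If $(k/(12\eta))^L\ge\Lambda$, then $\mathbb E|f-p|\ge\eta/60$ for every polynomial $p$ of degree at most $d_*/C_F^2$.*

**Proof.** Let $K$ be the largest even integer with $K+1<k/\eta$. Since $k/\eta\ge8$, one has $K\ge6$ and $K\ge k/(2\eta)$. Let $t:=\lfloor\eta s/k\rfloor\ge1$, and define $\tau$ by $\Pr[x_1>\tau]=\eta/t$. Then $\tau>1$. Put

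$$V:=[\tau,\ \tau+1/\tau],\qquad b:=1/(\tau K^L).$$

Let $\phi$ be the standard Gaussian density. Then $\eta/t\ge\phi(\tau+1)\ge e^{-3\tau^2}$. Further, $es/k\le2et/\eta\le(t/\eta)^2$. Hence $\Lambda\le6\tau^2$, and

$$b^{-2}\ge\frac\Lambda6\left(\frac k{2\eta}\right)^{2L}\ge d_*. \tag{4}$$

For $u\ge\tau$ one has $\phi(u+1/\tau)\le\phi(u)/e$. Together with a direct comparison of the ends of $V$, this gives

$$\Pr[x_1\in V]\ge0.63\,\eta/t,\qquad\max_V\phi\le e^{3/2}\min_V\phi. \tag{5}$$

Let $\zeta$ be the continuous function that vanishes outside $[0,1]$, takes the values $0,1,0,\dots,1,0$ at $0,1/K,\dots,1$, and is affine in between. It is a linear combination of the $K+1$ rectifiers $\max\{u-j/K,0\}$, $0\le j\le K$, all of which are inactive for $u\le0$. The network is

$$F_1(x):=\sum_{i=1}^t\zeta\bigl(\tau(x_i-\tau)\bigr),\qquad F_{\ell+1}:=\zeta(F_\ell),\qquad f:=\mathbf 1\bigl[F_L>\tfrac12\bigr].$$

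Consider the disjoint events $E_i:=\{x_i\in V,\ x_j\le\tau\text{ for all }j\ne i\}$. The $L$-fold iterate of $\zeta$ is a zigzag function with $K^L$ pieces of equal length on $[0,1]$. Hence $f(x)=\omega(x_i)$ on $E_i$, for a function $\omega\colon V\to\{0,1\}$ with

$$\omega(u+b)=1-\omega(u) \tag{6}$$

for all but finitely many $u$ such that $u,u+b\in V$.

(a) Each layer has at most $t(K+1)\le s$ units. If no coordinate exceeds $\tau$, then all hidden units are inactive and $f=0$. So $\mathbb Ef\le\eta$. Moreover,

$$\|a(x)\|_0\le L(K+1)\,\bigl|\{i:x_i>\tau\}\bigr|. \tag{7}$$

The right-hand side has expectation $L(K+1)\eta<kL$.

(b) By (4) and the monotonicity in (1), it is enough to treat $\delta=b^2$. Given $x_i=u\in V$, the variable $y_i$ is Gaussian with mean $u-b^2u$ and standard deviation between $b$ and $\sqrt2\,b$. Here $b^2u\le2b^2\tau\le b$. So on $[u-2b,u+2b]$ its density is at least $e^{-9/2}/(2\sqrt\pi\,b)\ge1/(400b)$.

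Choose an interval of length $2b$ inside $V$ that contains $u$. By (6), $\omega$ differs from $\omega(u)$ on half of this interval. Thus, with conditional probability at least $1/400$, one has $y_i\in V$ and $\omega(y_i)\ne\omega(x_i)$.

Independently of this, all other coordinates of $x$ and $y$ are at most $\tau$ with probability at least $1-2\eta\ge\frac34$. Summing over $i$ and using (5) gives

$$\operatorname{NS}_\delta(f)\ge0.63\,\eta\cdot\tfrac1{400}\cdot\tfrac34\ge\eta/1000.$$

(c) Let $\nu:=\lceil\log_2(160t)\rceil$. From $t\le s/(8k)$ and $\Lambda\ge3$ follows $\nu\le1.45\Lambda+3.9\le3\Lambda$. The assumption gives $K^L\ge6^L\Lambda\ge2\nu$. So $\nu b$ is at most half the length $|V|$ of $V$.

Fix $i$ and values $x_j\le\tau$ for $j\ne i$, and regard $p$ as a polynomial in $x_i$. Let $\Delta$ be the forward difference with step $b$. By (6), $|\Delta^\nu\omega|=2^{\nu-1}$ almost everywhere on the left half $V'$ of $V$. On the other hand,

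$$\int_{V'}|\Delta^\nu(\omega-p)|\le2^\nu\int_V|\omega-p|,\qquad\int_{V'}|\Delta^\nu p|\le b^\nu\int_V|\partial_i^\nu p|.$$

The second inequality holds because $\Delta^\nu p(u)$ is the integral of $\partial_i^\nu p(u+w_1+\dots+w_\nu)$ over $w\in[0,b]^\nu$. The triangle inequality now gives

$$\frac{|V|}4\le\int_V\Bigl(|\omega-p|+(b/2)^\nu|\partial_i^\nu p|\Bigr).$$

Pass to Gaussian measure using (5), integrate over the other coordinates, and sum over the disjoint events $E_i$. The other coordinates are all at most $\tau$ with probability at least $\frac78$. Since $\frac14e^{-3/2}\cdot0.63\cdot\frac78>\frac1{40}$,

$$\frac\eta{40}\le\mathbb E|f-p|+(b/2)^\nu\sum_{i=1}^t\mathbb E|\partial_i^\nu p|.$$

By (4), the degree of $p$ is at most $(C_Fb)^{-2}$. Applying Proposition 9(b) $\nu$ times in coordinate $i$ yields $\mathbb E|\partial_i^\nu p|\le b^{-\nu}\mathbb E|p|$. The last term above is therefore at most

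$$t2^{-\nu}\,\mathbb E|p|\le\bigl(\eta+\mathbb E|f-p|\bigr)/160.$$

Rearranging gives $\mathbb E|f-p|\ge3\eta/161\ge\eta/60$. ∎

**Proof of Theorem 4.** Take $\eta:=\min\{\frac18,\ \frac k5(\delta\Lambda)^{1/(2L)}\}$. The assumption on $s$ gives $s\ge k/\eta$, and the choice of $\eta$ gives $\delta\ge1/d_*$. Lemma 14(b) yields

$$\operatorname{NS}_\delta(f)\ge\tfrac1{8000}\min\bigl\{1,\ k(\delta\Lambda)^{1/(2L)}\bigr\}.$$

For the cube, replace each $x_i$ by the normalized sum of its own block of independent signs. As the blocks grow, the central limit theorem shows that the original and resampled sums converge jointly to the Gaussian pair with correlation $1-\delta$. The function $f$ is locally constant outside finitely many hyperplanes, so the noise sensitivity converges. The expectation of the right-hand side of (7) converges as well, and its limit is strictly below $kL$. Sufficiently large blocks give the claim. ∎

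**Proof of Theorem 7.** Apply Lemma 14(c) with $\eta:=60\varepsilon$. Then $F:=2f-1$ has $L_1$ distance at least $2\varepsilon$ from all polynomials of degree at most $C_F^{-2}\Lambda(k/(300\varepsilon))^{2L}$. If $P$ has orthonormal rows, then $Px$ is standard Gaussian, so $x\mapsto f(Px)$ is again a rectifier network of type $(L,s,k)$. Since $t\le n^{1/3}$, Proposition 9(c) applies. ∎

## Appendix D. Analysis of the Learning Algorithm

**Proof of Theorem 6.** By Theorem 3(b), $\operatorname{NS}_\delta(f)\le\varepsilon/8$ whenever $\delta\le1/B$. With the decomposition from Appendix A, put $p:=\sum_{j\le d}(1-\delta)^jf_j$. Orthogonality gives

$$\bigl(\mathbb E(T_\delta f-p)^2\bigr)^{1/2}\le e^{-\delta d}. \tag{8}$$

(a) Take $\delta:=1/B$. By (1) and (8), $\mathbb E|f-p|\le\varepsilon/4$. The function $p$ is a polynomial of degree at most $d$ in the $nq$ indicator variables, so Proposition 9(a) applies.

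(b) Take $\delta:=1/\max\{B,16R^2/\varepsilon^2\}$. Define $T_\delta$ and $p$ with respect to the standard Gaussian distribution, so that (8) holds under that distribution and

$$T_\delta f(x)=\mathbb E_{v'}f\bigl((1-\delta)x+\sqrt{\delta(2-\delta)}\,v'\bigr).$$

For $x=z+v$, the error $f-p$ is split into three parts.

First, $\mathbb E\,|f(x)-\mathbb E_{v'}f(y)|=\operatorname{NS}_\delta(f)\le\varepsilon/8$ in the jitter model.

Second, $T_\delta f(x)=\mathbb E_{v'}f(y-\delta z)$. Given $z$ and $v$, the vectors $y$ and $y-\delta z$ are spherical Gaussians with variance at least $\delta$, whose means differ by at most $\delta R$. Their total variation distance is at most $R\sqrt\delta/2$. Hence $|\mathbb E_{v'}f(y)-T_\delta f(x)|\le\varepsilon/8$.

Third, for fixed $z$, the density of $z+v$ with respect to standard Gaussian measure has $L_2$ norm $e^{\|z\|_2^2/2}$. The Cauchy–Schwarz inequality and (8) give

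$$\mathbb E|T_\delta f(x)-p(x)|\le e^{R^2/2-\delta d}\le\varepsilon/8.$$

The total is less than $\varepsilon/2$, and Proposition 9(a) applies. ∎

## Appendix E. Projections

**Proof of Theorem 8.** (a) Let $S:=\sum_ix_i$, and for $j=-1,\dots,n+1$ put

$$u_j:=2jS-j^2+(n+2)^2=S^2+(n+2)^2-(j-S)^2>0.$$

These functions are affine in $x$. The projection onto $\{h:\|h\|_0\le1\}$ keeps only the largest entry, which has index $S$.

For the second set, let $p$ have the entries $1,4,1$ at positions $S-1,S,S+1$ and zeros elsewhere. Then $p\in S^{(6,\sqrt{18})}$. With $c:=S^2+(n+2)^2-\frac43$ one has $\max\{u_j-c,0\}=p_j/3$ for all $j$. So every $w\in S^{(6,\sqrt{18})}$ satisfies

$$\langle u,w\rangle\le\sum_j(u_j-c)|w_j|+6c\le\tfrac13\langle p,|w|\rangle+6c\le6+6c,$$

with equality throughout exactly for $w=p$. All points of the set have the same Euclidean norm, so $p$ is the unique nearest point.

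In both cases, $\sum_j(-1)^jh_j(x)$ has the sign $(-1)^S$.

(b) Let $J$ be the set of redrawn coordinates. Let $U(x)$ be the set of input coordinates that are connected to a unit in the support of $h(x)$, so that $\mathbb E|U(x)|\le kr$. Write $p:=h(x)$ and $p':=h(y)$.

Suppose that $J$ meets neither $U(x)$ nor $U(y)$. Then $u(x)$ and $u(y)$ agree on the supports of $p$ and $p'$. Consequently,

$$\|u-p\|_2^2-\|u-p'\|_2^2=\|p\|_2^2-\|p'\|_2^2-2\langle u,p-p'\rangle$$

has the same value for $u=u(x)$ and for $u=u(y)$. It is non-positive for the first and non-negative for the second, so it vanishes. Thus $p$ and $p'$ are both nearest points to both vectors, and the rule for ties gives $p=p'$.

The set $J$ is independent of $x$, and it is also independent of $y$. Hence

$$\Pr[h(x)\ne h(y)]\le\delta\,\mathbb E|U(x)|+\delta\,\mathbb E|U(y)|\le2kr\delta.$$

The learning statement follows as in the proof of Theorem 6(a), with $\delta:=\varepsilon/(16kr)$. ∎

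## References

P. Awasthi, N. Dikkala, P. Kamath, and R. Meka. Learning neural networks with sparse activations. In *COLT*, 2024. arXiv:2406.17989.

E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80:273–294, 2010.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

R. B. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 63:257–261, 1997.

G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In *COLT*, 2024.

R. Chen, R. Santhanam, and S. Srinivasan. Average-case lower bounds and satisfiability algorithms for small threshold circuits. *Theory of Computing*, 14, 2018. arXiv:1806.06290.

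S. Chen, A. R. Klivans, and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. In *FOCS*, 2021.

I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. In *COLT*, 2021. arXiv:2102.04401.

A. Eskenazis and P. Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. *Journal of Approximation Theory*, 253:105377, 2020.

V. Feldman, P. Kothari, and J. Vondrák. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. In *ALT*, 2017.

A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37:1777–1805, 2008.

D. M. Kane. The average sensitivity of an intersection of half spaces. In *STOC*, 2014.

A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 68:808–840, 2004.

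X. Li, Z. Sha, J. Jiang, J. Gao, and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.

Z. Li et al. The lazy neuron phenomenon: On emergence of activation sparsity in transformers. In *ICLR*, 2023.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40:607–620, 1993.

G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In *NIPS*, 2014.

R. Muthukumar and J. Sulam. Sparsity-aware generalization theory for deep neural networks. In *COLT*, 2023.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37:827–844, 2007.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

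L. Pesenti, L. Slot, and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

M. Qin, P. Yao, M. Zhao, and H. Zhou. Fooling thresholds of halfspaces. arXiv:2609.21329, 2026.

K.-Y. Siu, V. P. Roychowdhury, and T. Kailath. Rational approximation techniques for analysis of neural networks. *IEEE Transactions on Information Theory*, 40:455–466, 1994.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

M. Thom and G. Palm. Sparse activity and sparse connectivity in supervised learning. *Journal of Machine Learning Research*, 14:1091–1143, 2013. arXiv:1603.08367.

K. Uchizawa. Size, depth and energy of threshold circuits computing parity function. In *ISAAC*, 2020.

K. Uchizawa and H. Abe. Exponential lower bounds for threshold circuits of sub-linear depth and energy. In *MFCS*, 2023.

K. Uchizawa, R. Douglas, and W. Maass. On the computational power of threshold circuits with sparse activity. *Neural Computation*, 18:2994–3008, 2006.

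K. Uchizawa and E. Takimoto. Exponential lower bounds on the size of constant-depth threshold circuits with small energy complexity. *Theoretical Computer Science*, 407:474–487, 2008.
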